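# Spatial Functional Regression from Three Monitoring Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear regression of a real response on a random surface which is measured, with error, at the same finitely many stations in every replication. The surface is a moving average of Lévy noise with finite variance. When this noise is homogeneous and not Gaussian, we prove that any three non-collinear stations identify the whole regression function. The kernel, which is radial and strictly decreasing, the Lévy measure and the laws of the independent errors (normal or bounded, for instance) may all be unknown. For Gaussian surfaces no finite network suffices. We then take a known Matérn kernel of order $a\ge2$, jumps with tail index $\tau>2$, normal errors, and a regression function in $H^\beta(\mathbf R^2)$ supported in the domain. From three suitably placed stations, a bivariate spline estimator attains mean squared $L_2$ error of order $n^{-2\beta/(2\beta+2a+\tau)}$. This rate is minimax, and no fixed finite network improves it. As $\tau$ decreases to 2, the exponent tends to the classical one for completely observed surfaces.

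## 1 Introduction

Environmental data often describe a surface, such as the concentration of a pollutant over a country, through a network of monitoring stations. New days of data accumulate at little cost, but the stations stay where they are. The natural asymptotic regime therefore has a growing number of replications and a fixed, finite set of locations.

Let $\mathcal D\subset\mathbf R^2$ be a polygonal domain, $X$ a random surface and $s_1,\dots,s_N$ the stations. We observe $n$ independent copies of

$$Y=\langle g,X\rangle+\varepsilon=\int_{\mathcal D}g(s)X(s)\,ds+\varepsilon,\qquad Z_l=X(s_l)+\eta_l,\quad l=1,\dots,N, \tag{1}$$

where $g\in L_2(\mathcal D)$ and $X,\varepsilon,\eta_1,\dots,\eta_N$ are independent. Guillas and Lai [10] estimated $g$ by bivariate splines over a triangulation and applied their method to ozone forecasting. They left open the convergence of the estimates to $g$ in $L_2$. We ask whether a fixed network allows such convergence, and at what rate.

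For completely observed regressors, optimal rates are given in [11, 6]. For discrete observations, the consistency results known to us let the locations fill the domain. Either a common grid is refined [7, 19], or new locations are drawn for each replication, as in the minimax theory of [22]. Minimax rates with trigonometric eigenfunctions are derived in [4]. A common design usually leaves an error which no sample size removes, even in estimating a mean [5]. In (1) the obstacle is easy to see, since the covariances between $Y$ and the readings are only $N$ linear functionals of $g$.

We show that the obstacle disappears for a standard family of spatial models,

$$X(s)=\int_{\mathbf R^2}k(s-u)\,L(du), \tag{2}$$

where $L$ is a Lévy noise with finite variance [21, 3]. One may think of a jump of $L$ as an emission, and of $k$ as the plume it produces. There are two main results.

The first concerns identification (Theorem 3.1). Suppose that $L$ is homogeneous, that $k$ is radial, continuous and strictly decreasing, and that the characteristic functions of the errors are nonzero on dense sets. None of these objects is known. For stations in the interior of $\mathcal D$, every $g$ is identified if and only if $L$ is not Gaussian and the stations are not collinear. Consistency in $L_2$ over compact classes of models follows.

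The second is a sharp rate (Theorems 4.1 and 5.1). Suppose that $k$ is a known Matérn kernel of order $a\ge2$, that the jumps have tails of order $\lambda^{-\tau}$ with $\tau>2$, and that the errors are normal. The noise $L$ is otherwise unknown and need not be homogeneous. For $g$ supported in $\mathcal D$ and bounded in $H^\beta(\mathbf R^2)$, the minimax mean squared error from three suitably placed stations is of order

$$n^{-2\beta/(2\beta+2a+\tau)} .$$

No fixed finite network does better. Even complete observation of $X$ cannot do better than $n^{-2\beta/(2\beta+2a+2)}$. Thus passing from the whole surface to three noisy readings replaces the dimension 2 by the tail index $\tau$. We know of no published result which recovers an infinite-dimensional $g$ from a fixed finite set of locations.

Our approach is to regress under the Lévy measure of the data rather than under their law, and it borrows several ideas. That non-normality identifies a regression with errors in variables goes back to Reiersøl [18]. The removal of independent errors follows Kotlarski [14]. Multiplicative deconvolution is used in [2, 13] to recover a Lévy measure when the kernel is known, and related cancellation properties are studied in [12]. Ratios of readings are used to locate acoustic sources in [16]. Our estimator combines empirical characteristic functions [17] with deconvolved local polynomials [8]. Normal errors in the covariates usually force logarithmic rates [9]. Here the rate is polynomial because large jumps magnify the signal but not the errors.

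Section 2 collects preliminaries, and Section 3 treats identification. The spline estimator is built and analyzed in Section 4, and shown to be optimal in Section 5. Section 6 gives an example and lists the limits of the results.

## 2 Preliminary on Bivariate Splines and Random Surfaces

The domain $\mathcal D$ is a compact polygon with Lipschitz boundary, and functions on $\mathcal D$ are extended by zero. We write $\|\cdot\|_s$ for the norm of $H^s(\mathbf R^2)$ and $\|\cdot\|=\|\cdot\|_0$. Positive constants $c,C$ may change from line to line.

Let $\triangle$ be a triangulation of $\mathcal D$ with longest edge $|\triangle|\le1$. We assume it is quasi-uniform, so that each triangle contains a disc of radius $c|\triangle|$. Let $S^r_d(\triangle)$ be the space of $C^r$ piecewise polynomials of degree $d\ge3r+2$, and $\Pi$ the $L_2(\mathcal D)$ projection onto it.

**Theorem 2.1** *For $0\le s\le d+1$, we have $\|\phi-\Pi\phi\|_{L_2(\mathcal D)}\le C|\triangle|^s\|\phi\|_s$.*

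The case $s=d+1$ follows from the approximation theorem of Lai and Schumaker [15]. The case $s=0$ is trivial, and the others follow by interpolation. We also need a standard inverse inequality.

**Lemma 2.1** *For $s\ge0$ and $S\in S^r_d(\triangle)$, we have $\|S\|\le C|\triangle|^{-s}\|S\|_{-s}$.*

**Proof.** Fix a nonzero smooth function $\chi_0\ge0$ supported inside a reference triangle, and let $\chi$ be the sum of its affine copies on the triangles of $\triangle$. By scaling, $\|S\|^2\le C\langle S,\chi S\rangle$ and $\|\chi S\|_s\le C|\triangle|^{-s}\|S\|$ for integer $s$. Interpolation extends the second bound to all $s\ge 0$. Now use $\langle S,\chi S\rangle\le\|S\|_{-s}\|\chi S\|_s$. ■

The Lévy noise is defined by

$$\log E e^{i\int\phi\,dL}=\int\Big\{-\tfrac12\sigma_u^2\phi(u)^2+\int\big(e^{i\rho\phi(u)}-1-i\rho\phi(u)\big)\nu_u(d\rho)\Big\}du$$

for $\phi\in L_2(\mathbf R^2)$, where $\sigma_u^2+\int\rho^2\nu_u(d\rho)$ is bounded in $u$. It is *homogeneous* if $(\sigma_u,\nu_u)=(\sigma,\nu)$ for all $u$, and it is then Gaussian exactly when $\nu=0$.

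A kernel $k(u)=k_0(|u|)$ is *admissible* if $k\in L_2(\mathbf R^2)$ and $k_0$ is positive, continuous and strictly decreasing on $(0,\infty)$. Put

$$h=k*g,\qquad v_l(u)=k(s_l-u),\qquad v=(v_1,\dots,v_N).$$

The function $h$ is continuous and square integrable, and $\langle g,X\rangle=\int h\,dL$. Hence $(\langle g,X\rangle,X(s_1),\dots,X(s_N))$ has characteristic function $e^{\Psi}$, where

$$\Psi(t)=-\tfrac12t^T\Sigma t+\int(e^{it\cdot w}-1-it\cdot w)\,\Lambda(dw) \tag{3}$$

and $\Lambda$ is the image of $\nu_u(d\rho)\,du$ under the map

$$w=(y,z)=\rho\,\big(h(u),v(u)\big). \tag{4}$$

We ignore the null set where $u$ is a station.

The *Matérn kernel* of order $a\ge2$ has Fourier transform $(\kappa^2+|\omega|^2)^{-a/2}$, with $\kappa>0$. Its profile $k_0(x)$ is a multiple of $x^{a/2-1}K_{a/2-1}(\kappa x)$. This kernel is admissible and belongs to every $L_p$ with $1\le p<\infty$. Its profile is smooth on $(0,\infty)$ with $k_0'<0$, and

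$$c\le-k_0'/k_0\le C\quad\text{on }[1,\infty). \tag{5}$$

## 3 Identification of Linear Functionals

In this section a *model* consists of a function $g\in L_2(\mathcal D)$, an admissible kernel, a homogeneous Lévy noise, and error laws whose characteristic functions are nonzero on dense subsets of $\mathbf R$. Normal errors and bounded errors both qualify.

Fix three non-collinear stations. Place the origin at their circumcenter, and let $R_0$ be the circumradius. By moving a constant from $k$ to $L$, we may assume that $k_0(R_0)=1$. Suppose that two models give the same law to $(Y,Z_1,Z_2,Z_3)$, and that $\nu\ne0$ in the first. Objects of the second model carry a tilde. We shall prove that $g=\tilde g$.

We first remove the errors. Let $\varphi$ be the characteristic function of the data and $e_0,\dots,e_3$ the coordinate vectors. On a dense set of $t\in\mathbf R^4$,

$$\frac{\varphi(t)}{\prod_l\varphi(t_le_l)}=\exp\Big(\Psi(t)-\sum_l\Psi(t_le_l)\Big).$$

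The exponent is continuous and vanishes at 0, so it is the same in both models. Applying $-\partial^2/\partial t_1\partial t_2$ to it gives the Fourier transform of the finite measure $\Sigma_{12}\delta_0+z_1z_2\Lambda(dw)$. Since $z_1z_2>0$ almost everywhere for both Lévy measures, we get $\Lambda=\tilde\Lambda$.

Next we separate the size of a jump from its position. Let $\underline v=\min_lv_l$. This function is square integrable. It is also bounded by $k_0(|s_1-s_2|/2)$, even if $k$ is unbounded. Let $\pi$ be the image of $\rho^2\nu(d\rho)$ under $\rho\mapsto\log|\rho|$. For a Borel set $U\subset\mathbf R^4$, let $m_U$ be the image of

$$\mathbf 1\{(h(u),v(u))/v_1(u)\in U\}\,\underline v(u)^2\,du$$

under $u\mapsto\log\underline v(u)$. These are finite measures on $\mathbf R$, and all the $m_U$ and $\tilde m_U$ are carried by one half-line $(-\infty,C]$.

By (4), the image of $\mathbf 1\{w/z_1\in U\}\min_l|z_l|^2\,\Lambda(dw)$ under $w\mapsto\log\min_l|z_l|$ is $\pi*m_U$. So $\pi*m_U=\tilde\pi*\tilde m_U$ for every $U$. For any two sets $U,V$ it follows that

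$$\pi*m_V*\tilde m_U=\tilde\pi*\tilde m_V*\tilde m_U=\pi*\tilde m_V*m_U .$$

The Fourier transform of $\pi$ is nonzero near 0. Hence that of $m_V*\tilde m_U-\tilde m_V*m_U$ vanishes near 0. This signed measure lives on a half-line, so its transform is holomorphic in a half-plane and continuous up to the real axis. By the reflection principle it vanishes identically. Therefore

$$m_V*\tilde m_U=\tilde m_V*m_U. \tag{6}$$

We now use the fact that, for every admissible kernel, $v_1(u)=v_2(u)=v_3(u)$ holds only at $u=0$. Take

$$V=V_\epsilon=\{(y,z):0<\max_lz_l<(1+\epsilon)\min_lz_l\}.$$

The ratio $\max_l v_l/\min_l v_l$ is bounded away from 1 on compact sets which avoid the origin. So the positions $u$ contributing to $m_{V_\epsilon}$ form a neighborhood of 0 which shrinks to $\{0\}$ as $\epsilon\to0$, together with a set which escapes to infinity. Since $\underline v(0)=1$ and $\underline v\to0$ at infinity,

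$$m_{V_\epsilon}=c_\epsilon\mu_\epsilon+\mu_\epsilon^\infty .$$

Here $c_\epsilon>0$, the probability measures $\mu_\epsilon$ converge weakly to $\delta_0$, and the supports of $\mu_\epsilon^\infty$ move to $-\infty$. The same holds in the second model.

Choose a sequence $\epsilon\to0$ along which $(c_\epsilon,\tilde c_\epsilon)/(c_\epsilon+\tilde c_\epsilon)$ has a limit $(c_*,\tilde c_*)$. Integrate a continuous compactly supported function against (6). The terms containing $\mu_\epsilon^\infty$ and $\tilde\mu_\epsilon^\infty$ are exactly zero for small $\epsilon$, because the supports of $m_U$ and $\tilde m_U$ are bounded above. In the limit we get $c_*\tilde m_U=\tilde c_*m_U$ for every $U$. Taking $U=\mathbf R^4$ shows that both constants are positive.

The vector $(h,v)$ is determined by $\underline v$ and $(h,v)/v_1$. After removing the weight $\underline v^2$, we conclude that the images of Lebesgue measure under $(h,v)$ and $(\tilde h,\tilde v)$ are proportional. Both give the set $\{z_1>1\}$ the area of a disc of radius $R_0$, so they are equal. The sets $\{z_1>\lambda\}$, $\lambda>0$, then show that $k=\tilde k$.

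A point of the plane is determined by its distances to three non-collinear stations. So $v=\tilde v$ is injective, and equality of the two image measures forces $h=\tilde h$ almost everywhere. Thus $k*(g-\tilde g)=0$, and the Fourier transform of $g-\tilde g$ vanishes on a set of positive measure. This transform is real analytic because $\mathcal D$ is bounded. Hence $g=\tilde g$, and we have proved the first part of the following result.

**Theorem 3.1** *Consider the models of this section, observed on a finite network.*

*(i) Suppose that the network contains three non-collinear stations and that $\nu\neq0$. Then the law of $(Y,Z)$ determines $g$, and determines $k$ up to a constant factor, among all such models.*

*(ii) Suppose that $\nu=0$, or that the stations lie on a line meeting the interior of $\mathcal D$. Then two different smooth functions $g$ give the same law, with all other parts of the model unchanged.*

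**Proof of (ii).** If $\nu=0$, choose a smooth $g\ne0$ satisfying the $N$ linear conditions $E\langle g,X\rangle X(s_l)=0$. Then $\langle g,X\rangle$ is symmetric and independent of the readings, so $g$ and $-g$ give the same law. In the collinear case, the law of $X$ is invariant under reflection in the line. Take a smooth $g$, not symmetric about the line, supported in a disc of $\mathcal D$ centered on the line, and compare it with its reflection. ■

Identification yields a consistent estimator. Give $k$ and $g$ the $L_2$ topology. Give the error laws and the finite measure $\Gamma=\sigma^2\delta_0+\rho^2\nu(d\rho)$ the weak topology. The exponent of the noise is

$$\psi(x)=\int\rho^{-2}(e^{i\rho x}-1-i\rho x)\,\Gamma(d\rho).$$

It is continuous in $\Gamma$ and satisfies $|\psi'(x)|\le\Gamma(\mathbf R)|x|$. By dominated convergence, $\varphi$ depends continuously on the model in the space $L_2(e^{-|t|^2}dt)$. The empirical characteristic function has mean squared error $O(1/n)$ in that space.

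Given a compact class, pick from a countable dense subset a model which minimizes the distance to the empirical characteristic function up to $1/n$. Let $\hat g_n$ be its regression function. By compactness and Theorem 3.1, $g$ is a bounded and uniformly continuous function of $\varphi$ on the class. This gives:

**Theorem 3.2** *With three non-collinear stations, $\sup E\|\hat g_n-g\|^2\to0$ over any given compact class of models in which every $\nu$ is nonzero.*

## 4 Approximation of Linear Functionals based on a Fixed Network

Fix $\beta>0$, $\tau>2$ and $B\ge\tau/(\tau-2)$. In this section we assume the following.

**(A1)** The kernel $k$ is a known Matérn kernel of order $a\ge2$.

**(A2)** The errors are centered normal with variances at most $B$. For all $u$ and all $\lambda\ge1$,
$$\sigma_u^2+\int\rho^2\nu_u(d\rho)\le B,\qquad B^{-1}\lambda^{-\tau}\le\nu_u(|\rho|>\lambda)\le B\lambda^{-\tau}.$$

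**(A3)** The function $g$ lies in $\mathcal G_\beta=\{g:\operatorname{supp}g\subset\mathcal D,\ \|g\|_\beta\le1\}$.

By Chebyshev's inequality, the upper tail bound in (A2) holds for all $\lambda>0$. Constants are uniform under (A2) and (A3), and $n$ is taken large. Put

$$\gamma=\beta+a>2,\qquad R=n^{1/(2\gamma+\tau)}.$$

Then $\|h\|_\gamma\le C$, so $h$ and $\nabla h$ are bounded.

### 4.1 Locating a jump

For three stations, let $q=(v_2/v_1,v_3/v_1)$. We say that they *locate* a compact set $\mathcal E$ if none of them lies in $\mathcal E$ and

$$|q(u)-q(x)|\ge c\min(1,|u-x|),\qquad x\in\mathcal E,\ u\in\mathbf R^2. \tag{7}$$

A network *resolves* $\mathcal D$ if $\mathcal D$ is covered by finitely many compact sets, each located by three of its stations.

**Lemma 4.1** *The vertices of any sufficiently large equilateral triangle with a given center locate $\mathcal D$. Moreover, every nonempty open set contains a finite network which resolves $\mathcal D$.*

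**Proof.** Let $o(u)=\log(\max_l v_l(u)/\min_l v_l(u))$, which is a continuous function of $q(u)$. To prove (7), it suffices to find a closed disc containing $\mathcal E$, and no station, with two properties: $q$ is an injective immersion on the disc, and the infimum of $o$ outside the disc exceeds $\max_{\mathcal E}o$.

Put the origin at the circumcenter, and let $R_0$ be the circumradius and $w_0$ the minimal width of the triangle. Since $|u-s_l|^2=|u|^2-2u\cdot s_l+R_0^2$,

$$\max_l|u-s_l|-\min_l|u-s_l|\ge\frac{w_0|u|}{R_0+|u|}. \tag{8}$$

For an equilateral triangle, the right side is at least $\frac34\min(R_0,|u|)$, and $\max_l|u-s_l|\ge R_0$. For large $R_0$, (5) therefore gives $o(u)\ge c\min(R_0,|u|)$ everywhere and $o\le C$ on $\mathcal D$, with constants independent of $R_0$. So a disc of fixed radius has the second property, and it lies in the open triangle when $R_0$ is large.

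It remains to see that $q$ is an injective immersion on the open triangle. If $q(u)=q(u')$, we may assume $v(u')=\lambda v(u)$ with $\lambda\ge1$. Each station is then at least as close to $u'$ as to $u$. By convexity the same holds for the point $u$ itself, so $u=u'$. If $Dq(u)e=0$, the derivatives $\partial_e\log v_l(u)$ are equal, so the numbers $e\cdot(s_l-u)$ have the same sign. A positive combination of them is zero. They all vanish, and $e=0$.

For any non-collinear triple, (5) and (8) show that $o$ is bounded away from zero outside each disc about the circumcenter. At the circumcenter, $Dq\,e=0$ means that the numbers $e\cdot s_l$ are equal, so $e=0$. The triple therefore locates a small disc about its circumcenter. Every $x\in\mathcal D$ is the circumcenter of three points of a given open set, and compactness finishes the proof. ■

### 4.2 Least squares under the Lévy measure

Fix a set $\mathcal E$ located by $s_1,s_2,s_3$, and let $Z$ denote their three readings. Put $f=h/v_1$. By (4), every jump satisfies

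$$(z_2,z_3)/z_1=q(u),\qquad y/z_1=f(u),$$

which is a regression without noise. By (5), $|h|\le Cv_1$ near infinity, and so $|f|\le C_0$ everywhere, for a constant $C_0$. Since $f$ has bounded gradient near $\mathcal E$, (7) gives

$$|f(u)-f(x)|\le C|q(u)-q(x)|,\qquad x\in\mathcal E,\ u\in\mathbf R^2. \tag{9}$$

Let $\ell=\lceil\gamma\rceil$ and let $p>\tau+3\ell+4$ be an even integer. Let $\vartheta$ be a strictly positive Schwartz function on $\mathbf R$ with Fourier transform supported in $[-\omega_0,\omega_0]$, where $\omega_0$ is chosen in Section 4.3. One obtains such a function by convolving the squared modulus of a band-limited Schwartz function with a Gaussian.

For $x\in\mathcal E$ and $z\in\mathbf R^3$, put

$$\zeta=z_1/R,\qquad \xi=(z_2,z_3)-z_1q(x),\qquad T=\xi/\zeta .$$

We call *windows* the functions

$$F_{j,\alpha}(z)=\zeta^j\xi^\alpha\,\vartheta(\zeta)\vartheta(\xi_1)\vartheta(\xi_2),\qquad p-2\ell\le j\le p,\quad|\alpha|\le2\ell .$$

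Write $\Omega=F_{p,0}$ and $\Lambda[G]=\int G\,d\Lambda$. Fitting a polynomial in $T$ to $y/z_1$ with weight $\Omega$ leads to normal equations with

$$A(x)=\big(\Lambda[\Omega T^{\alpha+\alpha'}]\big)_{|\alpha|,|\alpha'|\le\ell},\qquad \mathbf b(x)=\big(\Lambda[\Omega T^\alpha y/z_1]\big)_{|\alpha|\le\ell}.$$

The integrands are $F_{p-|\alpha+\alpha'|,\alpha+\alpha'}$ and $R^{-1}yF_{p-|\alpha|-1,\alpha}$.

**Lemma 4.2** *On $\mathcal E$ we have $A(x)\ge cR^{-\tau-2}I$. There is a vector $\mathbf c(x)=(c_\alpha(x))_{|\alpha|\le\ell}$ such that*

$$|c_0(x)-f(x)|+\sum_{\alpha\ne0}|c_\alpha(x)|\le C/R, \tag{10}$$

$$\|c_0-f\|_{L_2(\mathcal E)}\le CR^{-\gamma},\qquad\|\mathbf b-A\mathbf c\|_{L_2(\mathcal E)}\le CR^{-\tau-2-\gamma}. \tag{11}$$

**Proof.** By (7), $q$ is injective on $\mathcal E$ and its derivative is invertible there. So it is a diffeomorphism on a neighborhood of $\mathcal E$. Using a cutoff, we find a smaller neighborhood $\mathcal O$ and a function $f^*$ with $\|f^*\|_\gamma\le C$ such that $f=f^*\circ q$ on $\mathcal O$. We may assume that $v_1$ and $|\det Dq|$ lie between positive constants on $\mathcal O$.

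For a jump at $u$, the variable $T=R(q(u)-q(x))$ does not depend on the size $\rho$. Hence the weight of the position $u$ is $\Omega_x(u)=\int\Omega(\rho v(u))\,\nu_u(d\rho)$. The rapid decay of $\vartheta$ gives

$$\Omega\le C(1+|T|)^{-p}\min\{1,|\zeta|(1+|T|)\}^p .$$

By (A2), $\int\min(1,\lambda|\rho|)^p\nu_u(d\rho)\le C\lambda^\tau$ for all $\lambda>0$. Thus

$$\Omega_x(u)\le CR^{-\tau}v_1(u)^\tau(1+|T|)^{\tau-p}. \tag{12}$$

When $|T|\le1$, the jumps with $R<|\rho|\le(2B^2)^{1/\tau}R$ give $\Omega_x(u)\ge cR^{-\tau}$. Changing variables from $u$ to $T$ on $\{|T|\le1\}$ proves the bound on $A$.

Let $f_R^*$ be the part of $f^*$ with frequencies $|\omega|\le R$. Set

$$c_\alpha(x)=\frac{\partial^\alpha f^*_R(q(x))}{R^{|\alpha|}\,\alpha!},\qquad P_x(T)=\sum_{|\alpha|\le\ell}c_\alpha(x)T^\alpha .$$

Since $\gamma>2$, we have $\int|\omega|\,|\widehat{f^*}(\omega)|\,d\omega\le C$, and (10) follows. For fixed $T$, we change variables from $x$ to $q(x)$ and apply Plancherel's theorem to get

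$$\|f^*(q(x)+T/R)-P_x(T)\|_{L_2(\mathcal E,dx)}\le CR^{-\gamma}(1+|T|)^{\ell+1}. \tag{13}$$

Indeed, the multiplier has modulus 1 for $|\omega|>R$, and at most $(|T||\omega|/R)^{\ell+1}$ for $|\omega|\le R$. The case $T=0$ is the first bound in (11).

The entries of $\mathbf b-A\mathbf c$ are $\int\Omega_x(u)T^\alpha(f(u)-P_x(T))\,du$. By (12), (13) and Minkowski's inequality, the integral over $\mathcal O$ has $L_2(\mathcal E)$ norm at most

$$CR^{-\tau-2-\gamma}\int(1+|T|)^{\tau-p+2\ell+1}dT\le CR^{-\tau-2-\gamma}.$$

Outside $\mathcal O$ we have $|T|\ge cR$ by (7). That part is at most $CR^{2\ell-p}\int v_1^\tau\le CR^{-\tau-2-\gamma}$. ■

### 4.3 The empirical estimate

The errors are normal, so $W=(Y,Z)$ has an exponent of the form (3), with the same $\Lambda$. For $t\in\mathbf R^3$, let $\varphi(t)=Ee^{it\cdot Z}$ and $\varphi_1(t)=EYe^{it\cdot Z}$.

Each window is a fixed function composed with an invertible linear map. So $F(z)=\int e^{it\cdot z}\check F(t)\,dt$, where $\int|\check F|\le C$ and $\check F$ is supported in the ball $|t|\le C\omega_0$. Since $E|Z|^2\le C$, we can fix $\omega_0$ so small that $|t|\le1$ and $|\varphi(t)-1|\le1/4$ on this ball. Windows vanish at 0 together with their first two derivatives. Hence (3) and its derivative in the first variable give the exact identities

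$$\Lambda[F]=\int\check F\log\varphi\,dt,\qquad\Lambda[yF]=\int\check F\,\frac{\varphi_1}{\varphi}\,dt. \tag{14}$$

Define $\widehat\Lambda[F]$ and $\widehat\Lambda[yF]$ by putting the sample means $\hat\varphi,\hat\varphi_1$ into (14), with the integrands set to zero wherever $|\hat\varphi-1|>1/2$. Extend $\widehat\Lambda$ linearly. This defines real estimates $\widehat A(x)$ and $\widehat{\mathbf b}(x)$.

**Lemma 4.3** *For every $s\ge2$ and $x\in\mathcal E$, we have $(E\|\widehat A(x)-A(x)\|^s)^{1/s}\le C_sR^{-\tau-\gamma}$. Moreover,*

$$E\|(\widehat{\mathbf b}-\widehat A\mathbf c)-(\mathbf b-A\mathbf c)\|^2_{L_2(\mathcal E)}\le CR^{-2(\tau+2+\gamma)}.$$

**Proof.** *Linearization.* Put $\delta=\hat\varphi-\varphi$ and $\delta_1=\hat\varphi_1-\varphi_1$. The errors in the estimates of $\log\varphi$ and $\varphi_1/\varphi$ are

$$\frac{\delta}{\varphi}+O(|\delta|^2),\qquad\frac{\delta_1}{\varphi}-\frac{\varphi_1\delta}{\varphi^2}+O(|\delta|^2+|\delta\delta_1|).$$

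This remains true where the integrands were set to zero, since $|\delta|\ge1/4$ there. We have $E|\delta|^{2s}\le C_sn^{-s}$. Expanding the sums and using $EY^2\le C$ gives $E|\delta\delta_1|^2\le Cn^{-2}$.

Let $G$ be a combination, with bounded coefficients, of the functions $F$ and $yF$. Then

$$\widehat\Lambda[G]-\Lambda[G]=\frac1n\sum_{i=1}^n\big(G^\sharp(W_i)-EG^\sharp(W)\big)+\text{remainder}, \tag{15}$$

where

$$F^\sharp(w)=\int\check F\,\frac{e^{it\cdot z}}{\varphi}\,dt,\qquad(yF)^\sharp(w)=\int\check F\,e^{it\cdot z}\Big(\frac y\varphi-\frac{\varphi_1}{\varphi^2}\Big)dt .$$

The remainder is $O(1/n)$ in $L_2$, and in every $L_s$ when $G$ is a window.

*A bound for $G^\sharp$.* Let $\Lambda_1$ be the restriction of $\Lambda$ to $\{|w|>1\}$, and $\lambda_1$ its mass. By (A2), $c\le\lambda_1\le C$ and

$$\Lambda(|w|>\lambda)\le B\lambda^{-\tau}\int|(h,v)|^\tau du\le C\lambda^{-\tau}. \tag{16}$$

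Write $W=W'+W''$, where $W'$ is compound Poisson with intensity $\Lambda_1$ and $W''$ is independent of $W'$. Each moment of $W''$ is uniformly bounded. So is each derivative of its exponent $\Psi''$ on compact sets.

Let $\varpi''$ be the measure with Fourier transform $\chi e^{-\Psi''}$, where $\chi\in C_c^\infty(\mathbf R^4)$ is even and equals 1 on the ball of radius 2. Its density is at most $C_j(1+|w|)^{-j}$ for every $j$. Put

$$\varpi=\varpi''*\Big(e^{\lambda_1}\sum_{i\ge0}\frac{(-1)^i}{i!}\Lambda_1^{*i}\Big).$$

On the ball of radius 2, the Fourier transform of $\varpi$ is the reciprocal of the characteristic function of $W$. It follows that $G^\sharp(w)=\int G(w+w')\,\varpi(dw')$. The variation measure of the second factor of $\varpi$ is at most $e^{2\lambda_1}$ times the law of $W'$. So the Cauchy–Schwarz inequality yields

$$EG^\sharp(W)^2\le C\,EG(V)^2,\qquad V=V_0+J_1+\dots+J_K. \tag{17}$$

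Here $K$ is Poisson with mean $2\lambda_1$, the $J_i$ have law $\Lambda_1/\lambda_1$, $E|V_0|^{\tau+3}\le C$, and all these variables are independent.

Let $J^*$ be the largest of the jumps, with $J^*=0$ if $K=0$, and let $V'=V-J^*$. Write $m_R(w)=\min(1,|w|/R)^{\tau+1}$. Since $|V|\le|V_0|+K|J^*|$, the product $m_R(V)(1+|V'|^2)$ is at most

$$C(1+K)^{\tau+2}(1+|V_0|)^{\tau+3}\Big[R^{-\tau-1}\Big(1+\sum_i|J_i|^2\Big)+\sum_im_R(J_i)\Big(1+\sum_{i'\ne i}|J_{i'}|^2\Big)\Big].$$

By (16), $Em_R(J_1)\le CR^{-\tau}$ and $E|J_1|^2\le C$. Hence

$$E\,m_R(V)(1+|V'|^2)\le CR^{-\tau}. \tag{18}$$

*The matrix.* Every window satisfies

$$|F|\le C\min(1,|\zeta|)^{\tau+3}(1+|\xi|)^{-3}. \tag{19}$$

By (17) and (18), $EF^\sharp(W)^2\le CR^{-\tau}$. Also $|F^\sharp|\le C$. Bernstein's inequality bounds the $L_s$ norm of (15) by $C_s\{(R^{-\tau}/n)^{1/2}+1/n\}\le C_sR^{-\tau-\gamma}$.

*The residual.* The entries of $\widehat{\mathbf b}-\widehat A\mathbf c$ are $\widehat\Lambda[G_x]$, where $G_x=\Omega T^\alpha(y/z_1-P_x(T))$. Let $e_x(w)=y-f(x)z_1$. By (10) and (19),

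$$R|G_x(w)|\le C\min(1,|\zeta|)^{\tau+3}(1+|\xi|)^{-3}(1+|e_x(w)|).$$

Both $e_x$ and $\xi$ are linear in $w$, with bounded coefficients. By (9), $|e_x(J^*)|\le C|\xi(J^*)|$, and so $|e_x(V)|\le C(|\xi(V)|+|V'|)$. For fixed $z$, the change of variables $x\mapsto q(x)$ gives

$$\int_{\mathcal E}(1+|\xi|)^{-4}dx\le Cz_1^{-2}=CR^{-2}\zeta^{-2}.$$

Combining these facts with (18), we get

$$\int_{\mathcal E}EG_x(V)^2dx\le CR^{-4}E\,m_R(V)(1+|V'|^2)\le CR^{-\tau-4}.$$

By (15) and (17), the expectation in the lemma is at most $C(R^{-\tau-4}/n+n^{-2})$. This is $O(R^{-2(\tau+2+\gamma)})$, because $n=R^{2\gamma+\tau}$ and $\gamma>2$. ■

Let $\hat f(x)$ be the entry of $\widehat A^{-1}\widehat{\mathbf b}$ with index $\alpha=0$, truncated to $[-C_0,C_0]$. Set $\hat f(x)=0$ if $\widehat A$ is singular. By Lemmas 4.2 and 4.3, we have $\widehat A(x)\ge\frac c2R^{-\tau-2}I$ except on an event of probability at most $C_sR^{-s(\gamma-2)}$. For large $s$ this probability is $O(R^{-2\gamma})$. Outside that event,

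$$|\hat f-f|\le|c_0-f|+CR^{\tau+2}|\widehat{\mathbf b}-\widehat A\mathbf c|.$$

Put $\hat h=v_1\hat f$. If the network resolves $\mathcal D$, we do this on each set of the finite cover, using the first set wherever they overlap. Then (11) and Lemma 4.3 give

$$E\|\hat h-h\|^2_{L_2(\mathcal D)}\le CR^{-2\gamma}. \tag{20}$$

It remains to pass from $h$ to $g$. Take $|\triangle|$ of order $1/R$ and $d+1\ge\max(\beta,a/2)$. Define the spline $\widehat S_n\in S^r_d(\triangle)$ by

$$\langle k*\widehat S_n,S\rangle=\langle\hat h,S\rangle\quad\text{for all }S\in S^r_d(\triangle). \tag{21}$$

The form $\langle k*S,S\rangle$ is equivalent to $\|S\|^2_{-a/2}$, so (21) has a unique solution. Theorem 2.1 and the identity $\langle g-\Pi g,\phi\rangle=\langle g-\Pi g,\phi-\Pi\phi\rangle$ give

$$\|g-\Pi g\|\le CR^{-\beta},\qquad\|g-\Pi g\|_{-a/2}\le CR^{-\beta-a/2}.$$

Taking $S=\widehat S_n-\Pi g$ in (21), we obtain

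$$c\|S\|_{-a/2}^2\le\|\hat h-h\|_{L_2(\mathcal D)}\|S\|+CR^{-\beta-a/2}\|S\|_{-a/2}.$$

Two applications of Lemma 2.1 give $\|S\|\le CR^a\|\hat h-h\|_{L_2(\mathcal D)}+CR^{-\beta}$. Together with (20), this proves the main result of the section.

**Theorem 4.1** *Suppose that (A1)–(A3) hold and that the network resolves $\mathcal D$. Then, uniformly over these models,*

$$E\|\widehat S_n-g\|^2\le Cn^{-2\beta/(2\beta+2a+\tau)}.$$

*In particular, this holds for three stations at the vertices of a sufficiently large equilateral triangle centered in $\mathcal D$. It also holds for some finite network inside any prescribed nonempty open subset of $\mathcal D$.*

## 5 Optimality of the Approximation

Now let the network be any finite set, and keep (A1). Let $L$ be homogeneous, with $\sigma=0$ and a finite nonzero measure $\nu$ such that $\nu(|\rho|>\lambda)\le C\lambda^{-\tau}$. Let the errors be standard normal. Only $g$ is unknown.

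We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and use Assouad's lemma in the following form [20, Theorem 2.12].

**Lemma 5.1** *Let $g_\omega$, $\omega\in\{-1,1\}^M$, satisfy $\|g_\omega-g_{\omega'}\|^2\ge\delta\,\#\{j:\omega_j\ne\omega'_j\}$. Suppose that the laws of one observation satisfy $H^2\le1/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator has $\max_\omega E\|\hat g-g_\omega\|^2\ge c\,\delta M$.*

We need perturbations whose signs are hidden from all but the large jumps. Fix an integer $m\ge\tau/2$, and define the Prouhet–Thue–Morse signs [1] by $\sum_{i<2^m}\epsilon_ix^i=\prod_{j<m}(1-x^{2^j})$, with indices starting at 0. This polynomial has a zero of order $m$ at 1. Hence $\sum_i\epsilon_iP(i)=0$ for every polynomial $P$ of degree less than $m$.

Take a nonzero $\psi_0\in C_c^\infty((0,1)^2)$ and put $\psi(u)=\sum_i\epsilon_i\psi_0(2^mu_1-i,u_2)$. The summands have disjoint supports. So for every continuous odd function $\Phi$,

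$$\int\Phi(\psi(u))P(u)\,du=0\qquad\text{whenever }\deg P<m. \tag{22}$$

The moments of $\psi$ in $u_1$ of order less than $m$ vanish. So $\psi$ is also the $m$th derivative in $u_1$ of a smooth function supported in the unit square.

Fix a closed square $Q$ in the interior of $\mathcal D$ which contains no station. For large $R$, it contains $M\ge cR^2$ disjoint cells $Q_j=x_j+R^{-1}(0,1)^2$. Put

$$h_\omega(u)=\theta\sum_{j=1}^M\omega_j\psi(R(u-x_j)),\qquad\theta=c_1R^{-\gamma},$$

where $c_1\le1$ is small. Then $\|h_\omega\|_\gamma\le Cc_1$ and $\|h_\omega\|_{-m}\le C\theta R^{-m}$. We first consider a single jump.

**Lemma 5.2** *Let $U$ be uniform on $Q_j$. Let $P_\pm$ be the law of $\rho\,(\pm\theta\psi(R(U-x_j)),v(U))$ plus an independent standard normal vector. Then*

$$H^2(P_+,P_-)\le C\theta^2\rho^2\min\{1,(1+|\rho|)/R\}^{2m}.$$

**Proof.** Conditioning on $U$ gives $H^2\le C\theta^2\rho^2$, which settles the case $|\rho|>R$.

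Let $|\rho|\le R$, and translate both laws by $-(0,\rho v(x_j))$. On $Q_j$, the function $e(u)=\rho(v(u)-v(x_j))$ is bounded by $C$, and its derivatives up to order $m$ are bounded by $C|\rho|$. Also $|\rho|\theta\le1$. With respect to the standard normal law, the densities satisfy $p_\pm(y,z)\ge ce^{-C(|y|+|z|)}$ and

$$p_+-p_-=R^2\int_{Q_j}\Phi\big(\psi(R(u-x_j))\big)\,e^{z\cdot e(u)-|e(u)|^2/2}du,$$

where $\Phi(x)=2\sinh(\rho\theta yx)\,e^{-(\rho\theta x)^2/2}$ is odd. By (22), we may subtract from the last factor its Taylor polynomial of degree $m-1$ in $u$. This gives

$$|p_+-p_-|\le C|\rho|\theta\,\big((1+|\rho|)/R\big)^me^{C(|y|+|z|)}.$$

Finally, $H^2$ is at most the Gaussian integral of $(p_+-p_-)^2/p_+$. ■

Let $P_\omega$ be the law of $(\int h_\omega dL+\varepsilon,Z)$, and let $\omega,\omega'$ differ only in coordinate $j$. The contribution of $L$ outside $Q_j$ is the same for both, and is independent of the rest. The compensating drifts also agree, since $\int\psi=0$. Dropping these terms can only increase $H^2$.

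Condition on the number $K$ of jumps in $Q_j$ and on their sizes $\rho_1,\dots,\rho_K$. If $K=0$, the two laws coincide. Otherwise, split the normal error vector into $K$ independent parts with covariance $I/K$, and attach one part to each jump. The squared Hellinger distance is convex, subadditive over products, and decreases under summation. So Lemma 5.2, applied with $\rho=\sqrt K\rho_i$, gives

$$H^2(P_\omega,P_{\omega'})\le C\theta^2\,E[K^{m+2}]\int\rho^2\min\{1,(1+|\rho|)/R\}^{2m}\nu(d\rho)\le C\theta^2R^{-\tau}. \tag{23}$$

Here $E[K^{m+2}]\le CR^{-2}$, and the integral is at most $CR^{2-\tau}$ because $2<\tau\le2m$.

We now turn $h_\omega$ into a regression function. Put $g^*_\omega=(\kappa^2-\Delta)^{a/2}h_\omega$, so that $k*g^*_\omega=h_\omega$. Let $g_\omega=\chi g_\omega^*$, where $\chi$ is smooth, supported in $\mathcal D$ and equal to 1 near $Q$. Then $g_\omega\in\mathcal G_\beta$ if $c_1$ is small.

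Away from the origin, the convolution kernel of $(\kappa^2-\Delta)^{a/2}$ is smooth and rapidly decreasing with all its derivatives. Hence

$$\|g_\omega-g^*_\omega\|+\|k*g_\omega-h_\omega\|\le C\|h_\omega\|_{-m}\le C\theta R^{-m}. \tag{24}$$

Conditioning on $L$, we see that the law of the data under $g_\omega$ is within squared Hellinger distance $C\theta^2R^{-2m}$ of $P_\omega$. So the final bound in (23) also holds for the laws under $g_\omega$ and $g_{\omega'}$. With $R=n^{1/(2\gamma+\tau)}$ and $c_1$ small, this bound is at most $1/n$.

For the separation, let $\omega\neq\omega'$ be arbitrary and put $\phi=h_\omega-h_{\omega'}$. The bumps are disjoint, so $\|\nabla\phi\|\ge cR\|\phi\|$. The interpolation inequality $\|\phi\|_1\le\|\phi\|^{1-1/a}\|\phi\|_a^{1/a}$ then gives $\|\phi\|_a\ge cR^a\|\phi\|$. By (24), for large $R$,

$$\|g_\omega-g_{\omega'}\|^2\ge c\theta^2R^{2a-2}\,\#\{j:\omega_j\ne\omega_j'\}.$$

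Lemma 5.1 now bounds the risk below by $c\theta^2R^{2a}$, which is of order $R^{-2\beta}$.

If the whole surface is observed, conditioning on $L$ gives the bound $C\theta^2R^{-2}$ in place of (23). The same argument then applies with $R=n^{1/(2\gamma+2)}$. Finally, the measure $\nu(d\rho)=\tau\rho^{-\tau-1}\mathbf 1\{\rho>1\}d\rho$ satisfies both (A2) and the conditions of this section. We have established:

**Theorem 5.1** *Under the conditions of this section, for every fixed finite network,*

$$\inf_{\hat g}\sup_{g\in\mathcal G_\beta}E\|\hat g-g\|^2\ge cn^{-2\beta/(2\beta+2a+\tau)}.$$

*If $X$ is completely observed, the left side is at least $cn^{-2\beta/(2\beta+2a+2)}$. For every network which resolves $\mathcal D$, the minimax risk over (A1)–(A3) has exact order $n^{-2\beta/(2\beta+2a+\tau)}$, and the spline $\widehat S_n$ attains it.*

## 6 An Example and Remarks

A pollutant which diffuses and decays, and is emitted at random points, has a steady-state concentration solving $(\kappa^2-\Delta)X=L$. This is the Matérn case $a=2$. Take $\beta=2$ and emissions with tail index $\tau=3$. Three suitably placed noisy stations give mean squared error of order $n^{-4/11}$. No method does better than $n^{-4/10}$, even with the entire surface. For a Gaussian surface with the same covariance, no finite network gives consistency.

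Heavy tails are not needed for identification, but they matter for polynomial rates. If $\nu$ is finite and has moments of all orders, Theorem 5.1 applies with every $\tau$. No polynomial rate is then possible on a fixed network.

The two main results have different scopes. Theorem 3.1 allows an unknown kernel and any non-collinear stations, but gives no rate. Theorem 4.1 requires a known kernel and a resolving network, and its estimator is tuned using $\beta$, $\tau$ and $B$. Its constant depends on the network and may be large. Both results concern independent replications. The minimax rate with an unknown kernel remains open.
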